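# Peaking and the Limits of Existence in Linear Quadratic Mean Field Games with Quantile-Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines when the short-horizon existence result of Gao and Malhamé extends to all horizons for agents with vector states. The agents have single-input linear dynamics, noise in the input channel and nondegenerate Gaussian initial states. They track the population mean of an output of relative degree $\rho$ with cost coefficient $qf(\mathcal Q)$. Here $\mathcal Q$ is a quantile above the median of an output of relative degree $\nu$, and $f\ge1$ is nondecreasing and $C^1$. Equilibria exist for all $q$ and all horizons $T$ if and only if $\nu\ge\rho$ or $\liminf_{s\to\infty}f(s)/s^{2\rho/(\rho-\nu)}=0$. For the original coefficient $f(s)=1+e^s$, with $\nu<\rho$ and $T$ in a bounded range, there are at least two equilibria when $qT^{\rho+\nu}$ is small and none when it is large. Their number is even for almost every initial covariance. If the two outputs are initially uncorrelated, the threshold converges as $q\to\infty$ to the critical parameter of a Gelfand-type equation.

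## 1 Introduction

Mean field game (MFG) theory [1, 2] describes a large population of competing agents through one control problem and a consistency condition. In quantilized MFGs the agents interact through a quantile of the population distribution [3, 4, 5]. Gao and Malhamé [6] introduced a scalar linear quadratic model in which the quantile $\mathcal Q$ sets the tracking coefficient $q(1+e^{\mathcal Q})$. Their existence result requires a short horizon. Their uniqueness result also requires an a priori bound on the solution of the Riccati equation. They propose vector states and more general coefficients for further study.

In this work, we ask whether these restrictions can be removed. In the scalar model a larger coefficient can only reduce the variance. With vector states, a large penalty on one output can make another output large for a short time. If the second output sets the penalty, the effect feeds on itself. For single-input agents satisfying assumptions (A1)–(A3) below, with noise in the input channel, we prove the following.

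- Existence for all $q$ and $T$ holds exactly when $\nu\ge\rho$ or $\liminf_{s\to\infty} f(s)/s^{2\rho/(\rho-\nu)}=0$ (Proposition 5.2).
- For the exponential coefficient and $\nu<\rho$, both restrictions in [6] are necessary. For large $q$, and $T$ in a bounded range, existence fails beyond a horizon of order $q^{-1/(\rho+\nu)}$. For every $q$, all sufficiently short horizons carry a second equilibrium whose Riccati solution has norm above $1/T$ (Propositions 5.1 and 5.5).
- In that case, under a sign condition on the initial correlation, the critical horizon has an exact asymptotic constant as $q\to\infty$ (Proposition 5.6).

The negative results need a state of dimension at least two, and they already apply to the double integrator. The scalar model lies on the positive side of the criterion.

The closest non-existence result known to us is that of Cirant and Ghilli [7], for local couplings that strongly reward aggregation. It relies on a conserved energy and leaves a gap between the regions of existence and non-existence. Linear quadratic MFGs coupled through the mean can also fail to have solutions [8, Section 7]. The mechanism here is instead the peaking phenomenon, which is classical for constant weights and gains [9, 10]. An equilibrium weight may vary on many time scales, so our main step is a peaking estimate valid for every time-varying weight. The resulting picture of two solutions or none is familiar from Gelfand's ignition problem [11], and we count solutions by the standard index method [12].

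Section 2 states the problem and Section 3 reduces it to a fixed point equation. Section 4 proves the peaking estimates and Section 5 the main results. Section 6 treats the double integrator, and Section 7 lists open questions.

## 2 Problem Statement

The $\alpha$-quantile of a real random variable $\xi$ is $\mathcal Q_\xi(\alpha):=\inf\{s:\mathbb P(\xi\le s)\ge\alpha\}$. For Gaussian $\xi$ it equals $\mathbb E\xi+z\sqrt{\operatorname{Var}\xi}$, where $z:=\Phi^{-1}(\alpha)$ and $\Phi$ is the standard normal distribution function.

We work directly with the infinite population. A representative agent has state $x(t)\in\mathbb R^d$, control $u(t)\in\mathbb R$ and dynamics
$$dx=(Ax+Bu)\,dt+\sigma B\,dW,\qquad x(0)\sim\mathcal N(\mu_0,V_0),\quad t\in[0,T],\tag{1}$$
where $W$ is a scalar Brownian motion independent of $x(0)$. Row vectors $C$ and $D$ define a *tracked output* $Cx$ and a *monitored output* $Dx$. Given $\bar x$ and $q^\alpha$, the agent minimizes
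$$\mathbb E\int_0^T\Big(q_t^\alpha\,|C(x(t)-\bar x(t))|^2+r\,u(t)^2\Big)dt\tag{2}$$
over square-integrable adapted controls. An *equilibrium* is a control that is optimal for the data generated by its own state process:
$$\bar x(t)=\mathbb Ex(t),\qquad q^\alpha_t=q\,f\big(\mathcal Q_{Dx(t)}(\alpha)\big).\tag{3}$$

The following assumptions hold throughout.

- **(A1)** $q,r>0$, $\sigma\ge0$, $V_0$ is positive definite and $\alpha\in(\frac12,1)$, so that $z>0$.
- **(A2)** $f:\mathbb R\to[1,\infty)$ is nondecreasing and continuously differentiable.
- **(A3)** Neither $g(t):=Ce^{At}B$ nor $h(t):=De^{At}B$ vanishes identically.

The *relative degrees* $\rho$ and $\nu$ are the least positive integers with $\gamma:=CA^{\rho-1}B\ne0$ and $\gamma':=DA^{\nu-1}B\ne0$. We set
$$k:=\rho-\nu,\qquad \ell:=\rho+\nu,\qquad p:=2\rho/k>2\quad\text{when }k\ge1 .$$
The game is called *supercritical* if $k\ge1$ and $f(s)/s^p\to\infty$ as $s\to\infty$. The model of [6] has $d=C=D=1$ and $f(s)=1+e^s$. With this $f$, every game with $\nu<\rho$ is supercritical.

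**Constants.** Fix $\bar T\ge1$ and let $T\le\bar T$. We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on $\bar T$ and $(A,B,C,D,r,\sigma,\mu_0,V_0,\alpha,f)$. The letters $c,c_0,c_1,\dots$ denote positive constants of this kind. They never depend on $q$, on $T$, or on the quantities $w$ and $\tau$ below.

## 3 Mean Field Game Solution

Let $\mathcal W$ be the cone of nonnegative continuous functions on $[0,T]$, with the uniform norm. For $w\in\mathcal W$, let $\Pi$ and $V$ solve
$$-\dot\Pi=A^\top\Pi+\Pi A-r^{-1}\Pi BB^\top\Pi+w\,C^\top C,\qquad\Pi_T=0,\tag{4}$$
$$\dot V=A_\Pi V+VA_\Pi^\top+\sigma^2BB^\top,\qquad V(0)=V_0,\tag{5}$$
where $A_\Pi:=A-r^{-1}BB^\top\Pi$. Define
$$\mathcal T(w)(t):=q\,f\Big(De^{At}\mu_0+z\sqrt{DV(t)D^\top}\Big).\tag{6}$$

**Lemma 3.1 (MFG Solutions)** *Equilibria correspond one-to-one to fixed points of $\mathcal T$, through $q^\alpha=w$, $\bar x(t)=e^{At}\mu_0$ and $u=-r^{-1}B^\top\Pi(x-\bar x)$. The map $\mathcal T:\mathcal W\to\mathcal W$ is continuous and sends bounded sets to relatively compact sets.*

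*Proof* In an equilibrium the second moments of $x$ are bounded, so $q^\alpha$ is bounded. Perturb $u$ by a deterministic function $v$. Since $\mathbb E(x-\bar x)=0$, the first variation of (2) is $2r\int_0^T(\mathbb Eu)v\,dt$. Hence $\mathbb Eu=0$ and $\bar x(t)=e^{At}\mu_0$.

Against this $\bar x$, problem (2) is a standard regulator problem for $x-\bar x$, and its unique optimal control is the stated feedback. The state is then Gaussian with covariance $V$. Thus $q^\alpha$ is continuous and (3) reads $w=\mathcal T(w)$. The same computation shows that each fixed point gives an equilibrium.

Continuity of $\mathcal T$ follows from continuous dependence in (4) and (5). On a bounded subset of $\mathcal W$, $\Pi$ is bounded by comparison with the zero control. The functions $V$ are then uniformly Lipschitz, and the Arzelà–Ascoli theorem applies. ∎

Next we separate the effect of the initial state from that of the noise. Let $\dot X=A_\Pi X$ with $X(0)=V_0^{1/2}$, and define the row vectors
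$$U:=-r^{-1}B^\top\Pi X,\qquad Y:=CX,\qquad Z:=DX .$$
Their initial values $Y_0:=Y(0)$ and $Z_0:=Z(0)$ are nonzero. Let $Y^\circ:=Ce^{At}V_0^{1/2}$ and $Z^\circ:=De^{At}V_0^{1/2}$ be the free responses. With $*$ denoting convolution over $[0,t]$,
$$\tilde Y:=Y-Y^\circ=g*U,\qquad \tilde Z:=Z-Z^\circ=h*U .$$
The function $U$ minimizes $\int_0^T(w|Y|^2+r|U|^2)\,dt$ over $L^2(0,T;\mathbb R^d)$. We denote the minimum by $\mathcal J$.

The noise contributes a bounded amount of variance, whatever the weight. More precisely, Lemma 8.1 gives
$$|Z(t)|^2\le DV(t)D^\top\le|Z(t)|^2+\sigma^2\int_0^th(s)^2ds .\tag{7}$$
Consequently,
$$q\,f(z|Z(t)|-c_0)\le\mathcal T(w)(t)\le q\,f(z|Z(t)|+c_0).\tag{8}$$

Finally, we invert the input-output map. The Laplace transform $\hat g$ is rational, and $\hat g(s)\sim\gamma s^{-\rho}$ at infinity. Hence $1/\hat g=P+\hat\kappa$, where $P$ is a polynomial of degree $\rho$ and $\kappa$ is smooth on $[0,\infty)$. The map $v\mapsto g*v$ is therefore a bijection from $L^2$ onto
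$$\mathcal H:=\{\eta\in H^\rho(0,T;\mathbb R^d):\ \eta^{(j)}(0)=0\text{ for }j<\rho\},$$
with the causal inverse $L\eta:=P(\partial)\eta+\kappa*\eta$, where $\partial=d/dt$. In particular,
$$U=L\tilde Y=P(\partial)Y+\kappa*Y-R,\qquad R:=P(\partial)Y^\circ+\kappa*Y^\circ,\quad|R|\lesssim1 .\tag{9}$$
If $\rho=d$, then $\hat g(s)=\gamma/\det(sI-A)$. In that case $\kappa=0$, and $R=0$ by the Cayley–Hamilton theorem.

The optimality of $U$ has the two equivalent forms
$$\int_0^T\big(wY\cdot\eta+rU\cdot L\eta\big)dt=0\quad\text{for all }\eta\in\mathcal H,\tag{10}$$
$$rU(t)=-\int_t^Tg(s-t)w(s)Y(s)\,ds.\tag{11}$$
The second form yields
$$\tilde Z(t)=-\frac1r\int_0^TG(t,s)w(s)Y(s)\,ds,\qquad G(t,s):=\int_0^{\min(t,s)}h(t-v)g(s-v)\,dv.\tag{12}$$

## 4 Peaking under Time-Varying Cost Coefficients

In this section $w\in\mathcal W$ is arbitrary and need not be a fixed point. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Put $\chi_\tau(t):=\chi(t/\tau)$.

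**Lemma 4.1 (Upper Bounds)** *For $\tau\in(0,1]$ and $t\in[0,T]$:*

*(a) $\mathcal J\le c_1\big(\tau^{1-2\rho}+\int_0^{\min(\tau,T)}w\,dt\big)$.*

*(b) $|Z(t)|\lesssim1+t^{\nu-1/2}\mathcal J^{1/2}$.*

*(c) $|\tilde Y(t)|\lesssim T^{2\rho}\|w\|_\infty$ and $|\tilde Z(t)|\lesssim T^{\ell}\|w\|_\infty$.*

*Proof* The control $L((\chi_\tau-1)Y^\circ)$ produces the output $\chi_\tau Y^\circ$. Its modulus is $\lesssim1+\tau^{-\rho}\mathbf 1_{[0,\tau]}$. This proves (a). Part (b) follows from $|h(t)|\lesssim t^{\nu-1}$ and the Cauchy–Schwarz inequality.

Comparison with the zero control gives $\mathcal J\lesssim T\|w\|_\infty$. Hence $\int_0^Tw|Y|\le(T\|w\|_\infty\mathcal J)^{1/2}\lesssim T\|w\|_\infty$. By (11), $|U|\lesssim T^\rho\|w\|_\infty$, and (c) follows. ∎

The next lemma is the key estimate. It bounds the weight and the control for as long as the tracked output stays near its initial value.

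**Lemma 4.2 (Initial Layer)** *Let $0<\tau\le\min(1,T)$, and suppose that $|Y-Y_0|\le\frac12|Y_0|$ on $[0,\tau]$. Then*
$$\int_0^T\min(t/\tau,1)^{2\rho}\big(w|Y|^2+r|U|^2\big)dt\lesssim\tau^{1-2\rho},\tag{13}$$
$$\int_0^\tau t^\rho w\,dt\lesssim\tau^{1-\rho},\tag{14}$$
$$\int_0^\tau|U|\,dt\lesssim\tau^{1-\rho}.\tag{15}$$
*If $\rho=d$, the constants do not depend on $\bar T$.*

*Proof* On $[0,\tau]$ we have $\frac12|Y_0|\le|Y|\le\frac32|Y_0|$ and $Y\cdot Y_0\ge\frac12|Y_0|^2$. We insert three test functions in (10).

*Step 1.* This step is a Caccioppoli-type argument. Let $\varphi(t):=\varphi_1(t/\tau)$, where $\varphi_1$ is smooth and nondecreasing, $\varphi_1(s)=s^{2\rho}$ for $s\le\frac12$, and $\varphi_1(s)=1$ for $s\ge1$. Then $\varphi$ is comparable to $\min(t/\tau,1)^{2\rho}$. Also $|\varphi^{(i)}(t)|\lesssim\tau^{-2\rho}t^{2\rho-i}$ on $[0,\tau]$ for $i\le\rho$.

By (9), $L(\varphi Y)=\varphi U+E_1+E_2$, where
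$$E_1:=P(\partial)(\varphi Y)-\varphi P(\partial)Y,$$
$$E_2(t):=\varphi(t)R(t)+\int_0^t\kappa(t-s)\big(\varphi(s)-\varphi(t)\big)Y(s)\,ds .$$
The last integrand vanishes for $s\ge\tau$, and $|\varphi(s)-\varphi(t)|\le\varphi(t)$. Hence $|E_2|\lesssim\varphi$.

The term $E_1$ vanishes for $t>\tau$. It is a linear combination of products $\varphi^{(i)}Y^{(j)}$ with $i\ge1$ and $i+j\le\rho$. Since $\tau\le1$,
$$|E_1(t)|\lesssim\tau^{-2\rho}\,t^\rho\sum_{j<\rho}t^j|Y^{(j)}(t)|\quad\text{on }[0,\tau].$$

Write $\|\cdot\|$ for the norm of $L^2(0,\tau)$, and put $S:=\sum_{j<\rho}\|t^jY^{(j)}\|$. We have $\|Y\|\lesssim\tau^{1/2}$, and (9) gives $\|t^\rho Y^{(\rho)}\|\lesssim\|t^\rho U\|+S+\tau^{1/2}$. Apply Lemma 8.2 and absorb the multiple of $S$ on the right. This gives, for every $\varepsilon>0$,
$$S\le\varepsilon\|t^\rho U\|+c_\varepsilon\tau^{1/2}.$$

Let $\mathcal E:=\int_0^T\varphi\,(w|Y|^2+r|U|^2)\,dt$, so that $\tau^{-\rho}\|t^\rho U\|\lesssim\mathcal E^{1/2}$. Taking $\eta=\varphi Y$ in (10), we obtain
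$$\mathcal E=-r\int_0^TU\cdot(E_1+E_2)\,dt\lesssim\varepsilon\mathcal E+c_\varepsilon\tau^{1/2-\rho}\mathcal E^{1/2}+\mathcal E^{1/2}.$$
A small fixed $\varepsilon$ gives (13).

*Step 2.* Take $\eta=t^\rho\chi_\tau Y_0$, so that $|\eta^{(j)}|\lesssim\tau^{\rho-j}$ for $j\le2\rho$. By (10),
$$\int_0^{\tau/2}t^\rho w\,dt\lesssim\Big|\int_0^\tau U\cdot P(\partial)\eta\,dt\Big|+\int_0^T|U|\,|\kappa*\eta|\,dt .$$
In the first term on the right, substitute $U=P(\partial)\tilde Y+\kappa*\tilde Y$ and integrate by parts. The boundary terms vanish at $0$ because $\tilde Y\in\mathcal H$. They vanish at $\tau$ because $\eta$ and all its derivatives do. Since $|\tilde Y|\lesssim1$ on $[0,\tau]$, this term equals
$$\Big|\int_0^\tau\Big(\tilde Y\cdot P(-\partial)P(\partial)\eta+(\kappa*\tilde Y)\cdot P(\partial)\eta\Big)dt\Big|\lesssim\tau^{1-\rho}.$$
For the second term, $|\kappa*\eta|\lesssim\tau^{\rho+1}\min(t/\tau,1)^\rho$, so (13) bounds it by $c\tau^{3/2}$. The part of (14) over $[\tau/2,\tau]$ follows directly from (13). This proves (14).

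*Step 3.* Let $v:=U/|U|$ at the points of $[0,\tau/2]$ where $U\neq0$, and $v:=0$ elsewhere. Take $\eta=\chi_\tau\,(g*v)$. By causality, $L\eta=v$ on $[0,\tau/2]$.

On $[0,\tau]$ we have $|(g*v)^{(j)}(t)|\lesssim t^{\rho-j}$ for $j\le\rho$. Thus $|\eta|\lesssim t^\rho$, $|P(\partial)\eta|\lesssim\mathbf 1_{[0,\tau]}$ and $|\kappa*\eta|\lesssim\tau^{\rho+1}$. It follows that $\|L\eta\|_{L^2(\tau/2,T)}\lesssim\tau^{1/2}$. By (10), (13) and (14),
$$r\int_0^{\tau/2}|U|\,dt=-\int_0^\tau wY\cdot\eta\,dt-r\int_{\tau/2}^TU\cdot L\eta\,dt\lesssim\tau^{1-\rho}.$$
The part of (15) over $[\tau/2,\tau]$ follows from (13) and the Cauchy–Schwarz inequality.

Times beyond $1$ affect the constants only through $\kappa$ and $R$, which vanish when $\rho=d$. ∎

Fix $\tau_*\in(0,1]$, independent of $\bar T$, so small that on $(0,\tau_*]$
$$|Y^\circ(t)-Y_0|\le\tfrac14|Y_0|,\qquad\frac{(\rho-1)!\,g(t)}{\gamma t^{\rho-1}}\in[\tfrac12,2],\qquad\frac{(\nu-1)!\,h(t)}{\gamma't^{\nu-1}}\in[\tfrac12,2].\tag{16}$$
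Let $\tau_w>0$ be the largest $\tau\le\min(T,\tau_*)$ for which the hypothesis of Lemma 4.2 holds.

**Lemma 4.3 (Unavoidable Peaking)** *Let $k\ge1$ and $\tau:=\tau_w<\min(T,\tau_*)$. Then $|\tilde Z|\gtrsim\tau^{-k}$ on a subset of $[0,\tau]$ of measure $\gtrsim\tau$.*

*Proof* By (15), $|\tilde Z|\le c_2\tau^{-k}$ on $[0,\tau]$. The rational function $\hat g/\hat h$ decays like $s^{-k}$. Hence $\tilde Y=m*\tilde Z$ for a smooth kernel $m$ with $|m(t)|\lesssim t^{k-1}$ on $[0,1]$.

By maximality of $\tau$, $|Y(\tau)-Y_0|=\frac12|Y_0|$. So $|\tilde Y(\tau)|\ge\frac14|Y_0|$ by (16). Therefore $\int_0^\tau|\tilde Z|\,dt\ge2c_3\tau^{1-k}$ for some $c_3>0$. Together with the upper bound, this shows that $|\tilde Z|\ge c_3\tau^{-k}$ on a set of measure at least $c_3\tau/c_2$. ∎

## 5 Existence and Uniqueness of Solutions

**Proposition 5.1 (Non-Existence)** *Suppose that $k\ge1$ and $\liminf_{s\to\infty}f(s)/s^p>0$. There is $\Lambda>0$ such that, whenever $T\le\bar T$ and $q>\Lambda$, every equilibrium satisfies*
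$$qT^\ell\le\Lambda,\qquad\|Z\|_\infty\lesssim1+(qT^\ell)^{-1/(p-1)}.\tag{17}$$
*In particular, no equilibrium exists if $T\le\bar T$ and $q\min(T,1)^\ell>\Lambda$. If $\rho=d$, the restriction $T\le\bar T$ can be dropped.*

*Proof* Since $f\ge1$, the growth assumption implies that for any fixed $a,a'>0$,
$$\inf_{s\ge0}\frac{f(as-a')}{1+s^p}>0.\tag{18}$$
Let $w=\mathcal T(w)$ and $\tau=\tau_w$. There are three cases.

*Case 1: $\tau<\min(T,\tau_*)$.* By (8) and Lemma 4.3, $w\ge qf(c_4\tau^{-k}-c_5)$ on a set $E\subset[0,\tau]$ with $|E|\gtrsim\tau$. Moreover, $\int_Et^\rho dt\ge|E|^{\rho+1}/(\rho+1)\gtrsim\tau^{\rho+1}$. Then (14) gives
$$q\,f(c_4\tau^{-k}-c_5)\lesssim\tau^{-2\rho}=(\tau^{-k})^p .\tag{19}$$
By (18), $q\lesssim1$.

*Case 2: $\tau=\tau_*$.* Since $w\ge q$, (14) gives $q\lesssim1$.

*Case 3: $\tau=T<\tau_*$.* Put $I:=T^{\nu-1}\int_0^Ts^\rho w(s)\,ds$. By (16), the kernel $G$ in (12) has constant sign, and $|G(t,s)|\lesssim T^{\nu-1}s^\rho$. For $t\ge T/2$, restricting its defining integral to $v\le s/4$ gives $|G(t,s)|\gtrsim T^{\nu-1}s^\rho$.

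Hence $|\tilde Z|\lesssim I$ on $[0,T]$. Taking the inner product of (12) with $Y_0$ gives $|\tilde Z|\gtrsim I$ on $[T/2,T]$. By (8) and (18), $w\gtrsim q(1+I^p)$ on $[T/2,T]$, and so
$$I\gtrsim qT^\ell(1+I^p).$$
It follows that $qT^\ell\lesssim1$ and $I^{p-1}\lesssim(qT^\ell)^{-1}$.

For $\Lambda$ large, $q>\Lambda$ excludes Cases 1 and 2, and Case 3 gives (17). Apart from Lemma 4.2, the argument involves only times in $[0,1]$. This proves the last assertion. ∎

**Proposition 5.2 (Existence Criterion)** *The following statements are equivalent.*

*(i) An equilibrium exists for all $q>0$ and $T>0$.*

*(ii) For some $T>0$, equilibria exist for arbitrarily large $q$.*

*(iii) Either $\nu\ge\rho$, or $\nu<\rho$ and $\liminf_{s\to\infty}f(s)/s^{2\rho/(\rho-\nu)}=0$.*

*Proof* Clearly (i) implies (ii), and (ii) implies (iii) by Proposition 5.1. Assume (iii), fix $q$ and $T$, and take $\bar T\ge T$. For $0<\tau\le\min(1,T)$ let
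$$\mathcal W_\tau:=\{w\in\mathcal W:\ w\le\tau^{-2\rho}\text{ on }[0,\tau]\}.$$
For $w\in\mathcal W_\tau$, Lemma 4.1(a) gives $\mathcal J\lesssim\tau^{1-2\rho}$. By Lemma 4.1(b) and (8), $\|\mathcal T(w)\|_\infty\le M$ for some $M$ independent of $w\in\mathcal W_\tau$, and
$$\mathcal T(w)\le q\,f\big(c_6(1+\tau^{-k})\big)\quad\text{on }[0,\tau].$$

We choose $\tau$ so that the right side is at most $\tau^{-2\rho}$. If $k\le0$, it is at most $qf(2c_6)$, and any small $\tau$ works. If $k\ge1$, put $s=2c_6\tau^{-k}$. It suffices that $qf(s)\le(s/2c_6)^p$, which holds for arbitrarily large $s$ by (iii).

Now $\mathcal T$ maps the nonempty, closed, bounded and convex set $\mathcal W_\tau\cap\{\|w\|_\infty\le M\}$ into itself. Schauder's theorem gives a fixed point. ∎

**Remark 5.3** The proof of Proposition 5.1 uses only the lower bound in (7). It therefore holds with an arbitrary constant diffusion matrix in (1). For $\alpha\le\frac12$, the map $\mathcal T$ has bounded range, so equilibria always exist.

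To count equilibria we use the fixed point index in $\mathcal W$ [12, Section 11]. It assigns an integer to a compact continuous map on the closure of a bounded, relatively open set $\Omega\subset\mathcal W$, provided no fixed point lies on the relative boundary. We need three standard properties.

- The index is additive, is invariant under compact homotopies without boundary fixed points, and vanishes if there is no fixed point.
- It equals $1$ if $\Omega$ is nonempty and convex and $\mathcal T(\bar\Omega)\subset\Omega$.
- If $w$ is a fixed point interior to $\mathcal W$ and $\mathrm{Id}-\mathcal T'(w)$ is injective, then $w$ is isolated and has index $\pm1$ (Leray–Schauder).

**Lemma 5.4 (Total Index)** *If $k\le0$, the set of fixed points of $\mathcal T$ is bounded, uniformly in $T\le\bar T$, and the index on large balls is $1$. In the supercritical case, the set of fixed points is bounded for each $q$ and $T$, and the index on large balls is $0$.*

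*Proof* Let $k\le0$ and $w=\mathcal T(w)$. If $\mathcal J>2c_1$, define $\tau<1$ by $\mathcal J=2c_1\tau^{1-2\rho}$. On $[0,\min(\tau,T)]$, Lemma 4.1(b) gives $|Z|\lesssim1+\tau^{-k}\lesssim1$, and so $w\lesssim q$ there. Lemma 4.1(a) then gives $\mathcal J\le\frac12\mathcal J+cq$. In all cases $\mathcal J\lesssim1+q$, and hence $\|w\|_\infty\le qf(c\sqrt{1+q})$. This bound allows us to decrease $q$ to $0$ by a homotopy, so the index is $1$.

In the supercritical case, fix $T$ and $q_0>0$, and consider all fixed points for all $q\ge q_0$. Proposition 5.1 bounds $q$. Since $f(s)/s^p\to\infty$, inequality (19) bounds $\tau_w$ from below in Case 1. In the other cases $\tau_w=\min(T,\tau_*)$. By (13) and (15), $U$ is bounded in $L^1(0,T)$. Hence $Z$ and $w$ are uniformly bounded. We may therefore increase $q$ by a homotopy until no fixed point remains, so the index is $0$. ∎

**Proposition 5.5 (Uniqueness and Multiplicity)**

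*(a) If $\nu\ge\rho$, then for each $q$ there is exactly one equilibrium for all sufficiently small $T$.*

*(b) In the supercritical case there is $\lambda_1>0$ such that at least two equilibria exist whenever $T\le\bar T$ and $qT^\ell<\lambda_1$. One of them has $\|q^\alpha\|_\infty>T^{-\ell}$ and $\|\Pi\|_\infty>1/T$.*

*(c) Fix all data except $V_0$. For almost every positive definite $V_0$, the number of equilibria is finite and odd if $\nu\ge\rho$, and finite and even in the supercritical case.*

*Proof* (a) By Lemma 5.4, for $T\le1$ all fixed points lie in a ball whose radius does not depend on $T$. On this ball $\Pi$ and $V$ are bounded, and $DVD^\top$ is bounded away from zero. Gronwall's inequality in (4) and (5) shows that $\mathcal T$ has Lipschitz constant $O(T^2)$ there. Thus there is at most one fixed point for small $T$, and Proposition 5.2 provides one.

(b) If $\|w\|_\infty\le T^{-\ell}$, then $|Z|\lesssim1$ by Lemma 4.1(c). If $\|\Pi\|_\infty\le1/T$, then $|Z|\lesssim1$ by Gronwall's inequality. In either situation, (8) gives $\mathcal T(w)\le c_7q$. Take $\lambda_1:=1/c_7$, so that $c_7q<T^{-\ell}$.

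Then $\mathcal T$ maps the closed ball of radius $T^{-\ell}$ into the open one, where its index is $1$. Since the total index is $0$, another fixed point satisfies $\|w\|_\infty>T^{-\ell}$. For this fixed point, $\|\Pi\|_\infty\le1/T$ is impossible.

(c) Regard (4) and (5), with $w$ replaced by the right side of (6), as one system of differential equations in the region where $V$ is positive definite. Integrate it backward from $(\Pi_T,V(T))=(0,S)$. This defines a $C^1$ map $\Psi:S\mapsto V(0)$ on an open set of symmetric matrices. The map does not depend on $V_0$. Its domain and target have equal dimension, so almost every $V_0$ is a regular value by Sard's theorem.

Fix such a $V_0$ and a fixed point $w$. Since $w\ge q$, it is interior to $\mathcal W$, and $\mathcal T$ is $C^1$ near $w$. Suppose that $\delta w=\mathcal T'(w)\delta w$. The induced variations $(\delta\Pi,\delta V)$ solve the linearized coupled system with $\delta\Pi_T=0$ and $\delta V(0)=0$. Hence $\Psi'(V(T))\,\delta V(T)=0$, so $\delta V(T)=0$. Therefore $(\delta\Pi,\delta V)\equiv0$ and $\delta w=0$.

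Every fixed point is thus isolated and has index $\pm1$. By Lemmas 3.1 and 5.4, the fixed points form a compact, hence finite, set. Their indices sum to $1$ if $\nu\ge\rho$ and to $0$ in the supercritical case. ∎

In particular, a supercritical game has exactly one equilibrium only for a null set of initial covariances.

We now close the gap between $\lambda_1$ and $\Lambda$ as $q\to\infty$. Let $\mathsf K$ be the integral operator on $C[0,1]$ with the continuous nonnegative kernel
$$K(t,s):=\int_0^{\min(t,s)}\frac{(t-v)^{\nu-1}(s-v)^{\rho-1}}{(\nu-1)!\,(\rho-1)!}\,dv .$$
With $\beta:=\gamma\gamma'/r$, consider the Gelfand-type equation
$$\theta=\lambda\,\mathsf KF(\theta),\qquad F(\theta):=f\big(D\mu_0+z\,|Z_0-\beta\theta Y_0|\big).\tag{20}$$
Let $\lambda^*$ be the supremum of those $\lambda>0$ for which (20) has a solution $\theta\in C[0,1]$.

**Proposition 5.6 (Critical Horizon)** *Suppose that the game is supercritical and $\gamma\gamma'\,CV_0D^\top\le0$. Then $0<\lambda^*<\infty$. For each $\varepsilon>0$ there is $q_\varepsilon$ such that, for $q\ge q_\varepsilon$ and $T\le\bar T$:*

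- *at least two equilibria exist if $qT^\ell\le\lambda^*-\varepsilon$;*
- *no equilibrium exists if $qT^\ell\ge\lambda^*+\varepsilon$.*

*If $\rho=d$, the restriction $T\le\bar T$ can be dropped.*

*Proof* Since $Y_0\cdot Z_0=CV_0D^\top$, the sign condition makes $F$ nondecreasing on $[0,\infty)$. For small $\lambda$, Schauder's theorem on $\{0\le\theta\le1\}$ solves (20). Thus $\lambda^*>0$.

Write $\lambda=qT^\ell$ and $\hat w(t):=T^\ell w(Tt)$ for $t\in[0,1]$. Suppose that $\|\hat w\|_\infty\le M$ with $M$ fixed, and let $T\to0$. Lemma 4.1(c) gives $Y=Y_0+O(T)$, because $2\rho-\ell=k\ge1$. Also $G(Tt,Ts)=\gamma\gamma'T^{\ell-1}(K(t,s)+O(T))$. By (12),
$$Z(Tt)=Z_0-\beta\,(\mathsf K\hat w)(t)\,Y_0+O(T).$$
By (6) and (7), it follows that
$$T^\ell\,\mathcal T(w)(Tt)=\lambda\big(F((\mathsf K\hat w)(t))+o(1)\big),\tag{21}$$
uniformly in $t$, in $q$ and in such $w$.

Let $\bar\theta$ solve (20) with parameter $\bar\lambda$, and fix $\lambda_0<\bar\lambda$. The set
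$$\Omega:=\{w\in\mathcal W:\ \hat w<\bar\lambda F(\bar\theta)\text{ on }[0,1]\}$$
is nonempty, bounded, convex and relatively open. For $w\in\bar\Omega$ we have $0\le\mathsf K\hat w\le\bar\theta$. Since $F\ge1$ is nondecreasing, (21) gives $\mathcal T(\bar\Omega)\subset\Omega$ for all small $T$, uniformly in $\lambda\le\lambda_0$.

The index on $\Omega$ is then $1$, and Lemma 5.4 gives at least two equilibria. By Proposition 5.1, this forces $\lambda_0\le\Lambda$. Hence $\lambda^*\le\Lambda$. The first assertion follows with $\lambda_0=\lambda^*-\varepsilon$, because $T$ is small when $q$ is large and $qT^\ell\le\lambda^*$.

Suppose that the second assertion fails. Then there are fixed points $w_j$ with $q_j\to\infty$ and $\lambda_j=q_jT_j^\ell\ge\lambda^*+\varepsilon$. By (17), $\lambda_j\le\Lambda$ for large $j$, so $T_j\to0$, and the functions $Z_j$ are uniformly bounded. By (8), so are the $\hat w_j$.

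Since $\mathsf K$ is compact, along a subsequence $\lambda_j\to\lambda$ and $\mathsf K\hat w_j\to\theta$ uniformly. By (21), $\hat w_j\to\lambda F(\theta)$ uniformly. Thus $\theta$ solves (20) with $\lambda>\lambda^*$, a contradiction. ∎

## 6 Numerical Illustration

Consider vehicles that control their acceleration, with $x=(\text{position},\text{velocity})^\top$. Each tracks the mean position, and the penalty grows with an upper quantile of the velocities:
$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=(1\ \ 0),\qquad D=(0\ \ 1).$$
Here $\rho=d=2$, $\nu=1$, $\ell=3$ and $p=4$. By Proposition 5.2, equilibria exist for all $q$ and $T$ exactly when $\liminf_{s\to\infty}f(s)/s^4=0$. If $C$ and $D$ are exchanged, they exist for every $f$ satisfying (A2).

Take $f(s)=1+e^s$, $r=1$, $\mu_0=0$, $V_0=I$, $\alpha=\Phi(1)\approx0.84$ and any $\sigma\ge0$. Equation (20) becomes
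$$\theta'''=\lambda F(\theta),\qquad\theta(0)=\theta'(1)=\theta''(1)=0,\qquad F(\theta)=1+e^{\sqrt{1+\theta^2}} .$$
Let $b:=\max_{\theta\ge0}\theta/F(\theta)$, attained at $\theta_b$. With $\psi(t):=1-(1-t)^3$, direct integration gives
$$\mathsf K1=\frac\psi6,\qquad\mathsf K\psi=\Big(\frac16-\frac{1+(1-t)^3}{120}\Big)\psi\ge\frac3{20}\psi .$$

If $\lambda\le6b$, the map $\theta\mapsto\lambda\mathsf KF(\theta)$ preserves $\{0\le\theta\le\theta_b\}$, so (20) is solvable. Conversely, a solution satisfies $\theta\ge\lambda\psi/6$. Let $a>0$ be the largest number with $\theta\ge a\psi$. Then $\theta\ge(\lambda/b)\mathsf K\theta\ge\frac{3\lambda}{20b}a\psi$, which forces $\lambda\le20b/3$. Hence
$$6b\le\lambda^*\le\tfrac{20}3b .$$

The value $F(1.43)\approx6.726$ gives $b>0.212$. The tangent to the convex function $F$ at $1.43$ gives $F(\theta)\ge4.69\,\theta$ for $\theta\ge0$, so $b<0.214$. Thus $1.27<\lambda^*<1.43$. By Proposition 5.6, for all sufficiently large $q$ this game has **at least two equilibria for every $T\le1.08\,q^{-1/3}$, and none for any $T\ge1.13\,q^{-1/3}$**.

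## 7 Conclusion

For the single-input games studied here, existence for all $q$ and $T$ is decided by two relative degrees and the growth of the cost coefficient. With the exponential coefficient of [6], the short horizon and the bound on the Riccati solution are both necessary once the monitored output has the smaller relative degree.

Several questions remain open:

- (a) the criterion for several inputs or several tracked outputs;
- (b) existence when the noise does not enter through the input channel;
- (c) whether the number of equilibria in Proposition 5.5(b) is exactly two on short horizons;
- (d) the behaviour of finite-population Nash equilibria beyond the critical horizon.

## 8 Appendix

The first lemma rests on the known link between control with noise in the input channel and conditioning of a diffusion [13]. The identity in its proof is the two-filter smoothing formula [14], which we verify directly.

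**Lemma 8.1** *Inequality (7) holds for every $w\in\mathcal W$.*

*Proof* We have $V=XX^\top+\sigma^2N$, where $\dot N=A_\Pi N+NA_\Pi^\top+BB^\top$ and $N(0)=0$. Since $N\succeq0$, the lower bound follows.

Put $\Xi:=\Pi/r$ and $H:=wC^\top C/r$. Let $\Gamma\succeq0$ solve the filter Riccati equation
$$\dot\Gamma=A\Gamma+\Gamma A^\top+BB^\top-\Gamma H\Gamma,\qquad\Gamma(0)=0 .$$
Dropping the last term gives $\Gamma(t)\preceq\int_0^te^{As}BB^\top e^{A^\top s}ds$.

Let $\Delta:=\Gamma-N-\Gamma\Xi N$. Differentiating and using (4), we find
$$\dot\Delta=(A-\Gamma H)\Delta+\Delta A_\Pi^\top,\qquad\Delta(0)=0 .$$
Hence $\Delta\equiv0$. Since $\Xi\succeq0$,
$$N=(I+\Gamma\Xi)^{-1}\Gamma=\Gamma^{1/2}\big(I+\Gamma^{1/2}\Xi\,\Gamma^{1/2}\big)^{-1}\Gamma^{1/2}\preceq\Gamma .$$
Therefore $DN(t)D^\top\le\int_0^th(s)^2ds$. ∎

**Lemma 8.2** *For each $\varepsilon>0$ there is $c_\varepsilon$ such that, for all $\tau>0$ and $y\in H^\rho(0,\tau;\mathbb R^d)$,*
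$$\sum_{j<\rho}\|t^jy^{(j)}\|_{L^2(0,\tau)}\le\varepsilon\|t^\rho y^{(\rho)}\|_{L^2(0,\tau)}+c_\varepsilon\|y\|_{L^2(0,\tau)} .$$

*Proof* In $L^2(1,2)$, the standard interpolation inequality [15, Chapter 5] states that $\|y^{(j)}\|^2\le\delta\|y^{(\rho)}\|^2+c_\delta\|y\|^2$ for $j<\rho$ and every $\delta>0$. Rescaling to $[s,2s]$ gives
$$\int_s^{2s}t^{2j}|y^{(j)}|^2dt\le4^j\int_s^{2s}\Big(\delta\,t^{2\rho}|y^{(\rho)}|^2+c_\delta|y|^2\Big)dt .$$
Sum over $s=2^{-i}\tau$ with $i\ge1$, take square roots, and choose $\delta$ small. ∎
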